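# The orders of contact at which the envelope term decides optimality in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

Kawasaki's second-order necessary condition for a semi-infinite program contains an envelope term, and his sufficiency theorem needs several additional hypotheses. We determine, in terms of the slack function alone, exactly when they can be dropped. We treat regular problems that are smooth in the index near the active set and whose degenerate active indices are isolated and interior. The dimension of the index set is arbitrary. In this setting, the strict form of Kawasaki's inequality is sufficient for all problems with a given slack if and only if the slack grows at least quartically at every degenerate active index. We also list all slacks for which his necessary condition, strengthened by a positive constant, characterizes quadratic growth. The list involves the number of degenerate indices and the order of contact modulo four.

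## 1. Introduction.

Consider the problem

$$\text{(SIP)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad g(x,t)\le 0\quad\forall t\in T .$$

Here $x\in\mathbb R^n$, $T$ is a compact metric space, $f$ is $C^2$, and $g$, $\partial g/\partial x$, $\partial^2g/\partial x^2$ are continuous. The *slack* at a feasible point $x^*$ is $u(t):=-g(x^*,t)$. Its zeros are the *active points*.

Kawasaki [9, 10] showed that a second-order necessary condition for (SIP) must contain an envelope term in addition to the Hessian of the Lagrange function. His Theorem 4.1 in [10] (see also [11]) states that the strict inequality is sufficient under three further hypotheses: $T$ is convex, the envelope term is finite in every direction, and certain directional expansions in $t$ have nonzero leading terms. The second hypothesis already fails for $g=x_1t-x_0-t^4$ on $[-1,1]$.

Bonnans, Cominetti and Shapiro [1] closed the gap between the necessary and the sufficient condition for second-order regular constraints. For (SIP), this property is known when the slack grows quadratically away from a smooth active set; see [2, Section 5.4] and, for earlier results, Hettich and Jongen [6] and Shapiro [16]. It requires nonempty second-order tangent sets, so it also fails in the example above. Other theories assume parabolic regularity [13]. Still others replace the envelope term by approximate multipliers or epi-derivatives [4, 8, 12], or add conditions on asymptotic tangent cones [14, 15]. As far as we know, none of them identifies the slacks for which Kawasaki's own term is adequate.

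We identify these slacks under Assumption 2.1 below. It requires smoothness in $t$, which [10] does not. It allows manifolds of active points and active boundary points at which the slack grows quadratically. It also allows isolated interior zeros of any degeneracy, including flat ones. Call a degenerate zero $\tau$ *quartic* if $u(t)\ge c|t-\tau|^4$ near $\tau$. For the class of all regular problems with slack $u$, our main result (Theorem 4.1) says the following.

- Kawasaki's strict inequality is sufficient if and only if every degenerate active point is quartic.
- His necessary condition, strengthened by a positive constant, characterizes quadratic growth in exactly three cases:
  - there is no degenerate point;
  - the active set is finite and has one or two degenerate points, all quartic;
  - the active set is finite and has a single degenerate point, of corank one and of order divisible by four.

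For example, if $u(t)=t^m$ on $[-1,1]$, there is no gap for $m=2,4,8,12,\dots$, and there is a gap for $m=6,10,14,\dots$. With a finite active set and no other degenerate point, two quartic points leave no gap, but three do. The case without degenerate points is essentially the known one [1, 2].

We normalize $x^*=0$ and $f(0)=0$, and write

$$a(t):=\partial g(0,t)/\partial x,\qquad B(t):=\partial^2g(0,t)/\partial x^2,\qquad Z:=\{t\in T;\ u(t)=0\}.$$

We assume $Z\neq\emptyset$. Uniformly in $t$,

$$g(x,t)=-u(t)+a(t)x+\tfrac12B(t)[x,x]+o(|x|^2).\tag{1.1}$$

The letters $c$ and $M$ denote positive constants, and $\alpha_+:=\max\{\alpha,0\}$.

## 2. Preliminary results.

**Definition 2.1.** The problem is *regular* if some $z$ satisfies $a(\tau)z<0$ for all $\tau\in Z$. A *multiplier* is a finitely supported family $\lambda_\tau\ge0$, $\tau\in Z$, with $f'(0)+\sum\lambda_\tau a(\tau)=0$. The set of multipliers is denoted by $\Lambda$. We put

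$$C:=\{y;\ f'(0)y=0,\ a(\tau)y\le0\ \ \forall\tau\in Z\},\qquad Z(y):=\{\tau\in Z;\ a(\tau)y=0\},$$

$$L_\lambda(y):=f''(0)[y,y]+\sum\lambda_\tau B(\tau)[y,y].$$

The elements of $C$ are the *critical directions*. If $y\in C$, every multiplier is supported in $Z(y)$.

**Definition 2.2.** For $\tau\in Z$ and a continuous function $\psi$ with $\psi(\tau)=0$, put

$$E_\tau(\psi):=\limsup_{t\to\tau,\ u(t)>0}\frac{\psi(t)_+^2}{4u(t)},$$

with the value $0$ if $u$ vanishes near $\tau$. For $y\in C$ and $\tau\in Z(y)$, the *envelope term* is $E(\tau;y):=E_\tau(a(\cdot)y)$. Put

$$Q(y):=\sup_{\lambda\in\Lambda}\Big\{L_\lambda(y)+2\sum_{\lambda_\tau>0}\lambda_\tau E(\tau;y)\Big\}.$$

A direction $y\in C$ is *admissible* if $E(\tau;y)<\infty$ for all $\tau\in Z(y)$.

This $E$ agrees with [10, (2.5)], because $\psi/u\to+\infty$ along any sequence on which $\psi_+^2/u$ has a positive limit. By compactness, $y\in C$ is admissible if and only if $a(t)y\le M\sqrt{u(t)}$ on $T$ for some $M$. By (1.1), this is equivalent to $\max_tg(sy,t)\le O(s^2)$ as $s\downarrow0$; for the converse implication take $s=\sqrt{u(t)}$. Thus the admissible directions are those to which Kawasaki's necessary condition applies.

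**Theorem 2.1.** ([10, Theorem 3.1]) If $0$ is a local minimum of a regular problem, then $\Lambda\ne\emptyset$ and $Q(y)\ge0$ for every admissible $y$.

Define

$$\beta^*:=\liminf_{x\to0,\ x\neq0\text{ feasible}}\frac{2f(x)}{|x|^2},\qquad \beta_K:=\inf\{Q(y);\ y\text{ admissible},\ |y|=1\},$$

with $\inf\emptyset=+\infty$. *Quadratic growth* means $\beta^*>0$. Applying Theorem 2.1 to $f-\beta|x|^2/2$ for $\beta<\beta^*$ gives, for regular problems,

$$\beta^*\le\beta_K.\tag{2.1}$$

**Definition 2.3.** We consider three strengthened forms of the necessary condition. Each includes the requirement $\Lambda\neq\emptyset$.

(K1) $Q(y)>0$ for all $y\in C\setminus\{0\}$.

(K2) For some $\gamma>0$, $Q(y)\ge\gamma|y|^2$ for all $y\in C$.

(K3) For some $\gamma>0$, $Q(y)\ge\gamma|y|^2$ for all admissible $y$.

Condition (K1) consists of (i) and (iii) of [10, Theorem 4.1]. Condition (K2) implies both (K1) and (K3). For regular problems, (K3) is necessary for quadratic growth by (2.1).

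**Assumption 2.1.** Each $\tau\in Z$ has a neighborhood in $T$ identified with a neighborhood of $\tau=0$ in a closed cone $\Gamma\subset\mathbb R^r$. The dimension $r\ge0$ may depend on $\tau$, and overlapping charts are smoothly compatible. In these charts $u$ and $a$ are restrictions of $C^\infty$ functions, and one of the following holds.

(N1) $\Gamma=\mathbb R^r$, and $u=|p|^2$ in some smooth coordinates $t=(p,w)$. Either group of coordinates may be absent.

(N2) $u(t)\ge c|t|^2$ for $t\in\Gamma$ near $0$.

(D) $\Gamma=\mathbb R^r$, $\tau$ is an isolated zero of $u$, and the Hessian $u''(\tau)$ is singular.

Points of type (D) are called *degenerate*, and the others *nondegenerate*. If $\tau$ is degenerate and $d$ is a unit vector in $\ker u''(\tau)$, then nonnegativity gives $u(\sigma d)=O(\sigma^4)$. Hence, for smooth $\psi$ with $\psi(\tau)=0$,

$$\psi'(\tau)d\ne0\quad\Longrightarrow\quad E_\tau(\psi)=+\infty .\tag{2.2}$$

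We use two classical facts.

- By the splitting lemma [5], near a degenerate point there are smooth coordinates in which $u=|p|^2+\varphi(w)$, where the 2-jet of $\varphi$ vanishes and $\dim w=\dim\ker u''(\tau)$. If $\dim w=1$ and $\varphi$ has finite order, we can arrange $\varphi=w^{2q}$.
- By Hoffman's bound [7], the distance from $x$ to a polyhedral cone is at most a constant times the largest violation at $x$ of its defining linear equations and inequalities.

**Definition 2.4.** A degenerate point is *quartic* if $u(t)\ge c|t|^4$ near it. Equivalently, the quartic part $\varphi_4$ of $\varphi$ is positive definite. The slack $u$ is *exceptional* if $Z$ is finite, there is exactly one degenerate point, and near this point

$$u=|p|^2+w^{2q},\qquad w\in\mathbb R,\quad q\ge4\text{ even},\tag{2.3}$$

in suitable coordinates.

## 3. Second-order sufficient conditions for (SIP).

Assumption 2.1 is in force throughout this section. At $\tau\in Z$, let $P_\tau x$ be the gradient of $t\mapsto a(t)x$ with respect to $p$, or with respect to $t$ in case (N2). At a quartic point we write

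$$(a(t)-a(\tau))x=P_\tau x\cdot p+G_\tau x\cdot w+(H_\tau x)[w,w]+o(|p|+|w|^2)|x|.\tag{3.1}$$

For $y\in\mathbb R^n$ define

$$E^0(\tau;y):=\begin{cases}|P_\tau y|^2/4&\text{in case (N1)},\\[2pt] \max\{P_\tau y\cdot d-\tfrac12u''(0)[d,d];\ d\in\Gamma,\ u'(0)d=0\}&\text{in case (N2)},\\[2pt] |P_\tau y|^2/4+\max_w\{(H_\tau y)[w,w]-\varphi_4(w)\}&\text{at a quartic point}.\end{cases}$$

Each of these functions is finite and convex in $y$, hence continuous.

**Lemma 3.1** (<u>Envelope term</u>). Let $y\in C$, and let $\tau\in Z(y)$ be nondegenerate or quartic. If $\tau$ is quartic and $G_\tau y\ne0$, then $E(\tau;y)=+\infty$. Otherwise $E(\tau;y)=E^0(\tau;y)$.

*Proof.* Put $\psi(t):=a(t)y$. We use the identity $\max_{\rho\ge0}(\rho\alpha-\rho^2\beta)=\alpha_+^2/4\beta$ for $\beta>0$.

In case (N1), criticality gives $\psi(0,w)\le0$. Thus $\psi\le P_\tau y\cdot p+o(|p|)$, with equality on $w=0$. The formula follows.

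In case (N2), $u'(0)t\ge0$ on $\Gamma$. Let $t\to0$ with $t/|t|\to d$. If $u'(0)d>0$, then $\psi^2/u\to0$. Otherwise $u(t)\ge(\frac12u''(0)[d,d]+o(1))|t|^2$, with equality on the ray through $d$. Again the formula follows.

At a quartic point with $G_\tau y\neq0$, use (2.2). If $G_\tau y=0$, then

$$u=(1+o(1))u^0,\qquad \psi=\psi^0+o(\sqrt{u^0}),$$

where $u^0:=|p|^2+\varphi_4(w)$ and $\psi^0:=P_\tau y\cdot p+(H_\tau y)[w,w]$. The dilation $(p,w)\mapsto(\rho p,\sqrt\rho\,w)$ multiplies $\psi^0$ by $\rho$ and $u^0$ by $\rho^2$. Therefore $E(\tau;y)=\sup(\psi^0-u^0)=E^0(\tau;y)$. ∎

Suppose now that $\Lambda\neq\emptyset$ and $\beta^*<+\infty$. Choose feasible points $x_k\to0$ such that

$$s_k:=|x_k|>0,\qquad x_k/s_k\to y,\qquad 2f(x_k)/s_k^2\to\beta^*.$$

Put $e_k(\tau):=-g(x_k,\tau)/s_k^2\ge0$ and $e(\tau):=\liminf_k e_k(\tau)$. For $\lambda\in\Lambda$, Taylor's formula gives

$$2f(x_k)/s_k^2=L_\lambda(y)+2\sum\lambda_\tau e_k(\tau)+o(1).$$

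Hence $\beta^*$ is finite, and

$$\beta^*\ge L_\lambda(y)+2\sum_{\lambda_\tau>0}\lambda_\tau e(\tau)\qquad\forall\lambda\in\Lambda.\tag{3.2}$$

Moreover,

$$f'(0)x_k=O(s_k^2),\qquad a(\tau)x_k\le O(s_k^2)\quad(\tau\in Z),\tag{3.3}$$

so $y\in C$. Finally, if $t_k\to\tau\in Z$, then $g(x_k,t_k)\le0$ and (1.1) give

$$e_k(\tau)\ge\frac{(a(t_k)-a(\tau))x_k-u(t_k)}{s_k^2}+o(1).\tag{3.4}$$

**Lemma 3.2** (<u>Lower estimates</u>). If $\tau$ is nondegenerate or quartic, then $e(\tau)\ge E^0(\tau;y)$, and $e(\tau)\ge E(\tau;y)$ when $\tau\in Z(y)$. If $\tau$ is quartic, then also

$$|G_\tau x_k|^{4/3}=O(|a(\tau)x_k|+s_k^2).\tag{3.5}$$

*Proof.* In (3.4) take $t_k=(s_kp,0)$ in case (N1), and $t_k=s_kd$ in case (N2). At a quartic point take $t_k=(s_kp,\pm\sqrt{s_k}\,w)$, choosing the sign so that $\pm G_\tau x_k\cdot w\ge0$, and use (3.1). Letting $k\to\infty$ and maximizing over $p$, $d$ or $(p,w)$ gives $e(\tau)\ge E^0(\tau;y)$.

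At a quartic point, since $s_k|w|^2\le s_k^2+|w|^4$, we have for small $w$

$$0\ge g(x_k,(0,w))\ge a(\tau)x_k+G_\tau x_k\cdot w-M(|w|^4+s_k^2).$$

Taking $w$ in the direction of $G_\tau x_k$ with $|w|^3=|G_\tau x_k|/2M$ proves (3.5). If $G_\tau y\ne0$, then (3.5) gives $|a(\tau)x_k|\ge cs_k^{4/3}$, so $e(\tau)=+\infty$. The remaining assertion now follows from Lemma 3.1. ∎

**Theorem 3.1.** (<u>Sufficient condition</u>) Under Assumption 2.1, suppose that every degenerate point is quartic. Then (K1) implies quadratic growth. Regularity is not required.

*Proof.* We may assume $\beta^*<+\infty$. Then (3.2) and Lemma 3.2 give

$$\beta^*\ge Q(y)\tag{3.6}$$

for the unit critical direction $y$ chosen above. By (K1), $Q(y)>0$. ∎

Under (K3) nothing is known about $Q(y)$ unless $y$ is admissible. The next proof therefore has to approximate $y$ by admissible directions. In case (b) we pass to smaller cones and lose part of an exponent at each step, much as in Sturm's error bounds for linear matrix inequalities [17].

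**Theorem 3.2.** (<u>No gap</u>) Under Assumption 2.1, let the problem be regular, with $\Lambda\neq\emptyset$. Suppose that one of the following holds:

(a) there is no degenerate point;

(b) $Z$ is finite, and there are one or two degenerate points, all quartic;

(c) $u$ is exceptional.

Then $\beta^*=\beta_K$. In particular, quadratic growth is equivalent to (K3).

*Proof.* By (2.1), it suffices to prove $\beta^*\ge\beta_K$ when $\beta^*<+\infty$. Take $x_k$ and $y$ as above. In case (a), $y$ is admissible by Lemma 3.1, and (3.6) completes the proof.

In case (c), define $E^0(\tau;\cdot):=|P_\tau\,\cdot\,|^2/4$ at the degenerate point $\tau$. Then $e(\tau)\ge E^0(\tau;y)$, by (3.4) with $t_k=(s_kp,0)$. In cases (b) and (c), $\Lambda$ is compact by regularity, so

$$Q^0(z):=\max_{\lambda\in\Lambda}\Big\{L_\lambda(z)+2\sum_{t\in Z}\lambda_t E^0(t;z)\Big\}$$

is continuous. By (3.2), $\beta^*\ge Q^0(y)$. It is therefore enough to show that

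$$y\text{ is a limit of admissible directions }y'\text{ with }Q(y')\le Q^0(y').\tag{3.7}$$

*Case (b).* By Lemma 3.1, $y'\in C$ is admissible if and only if, at each degenerate $\tau$, either $a(\tau)y'<0$ or $G_\tau y'=0$. In that case $Q(y')=Q^0(y')$.

If some $z\in C$ has $a(\tau)z<0$ at all degenerate points, then $y+\varepsilon z$ is admissible for $\varepsilon>0$, and (3.7) holds.

Otherwise, by convexity of $C$, there is a degenerate point $\tau_1$ with $a(\tau_1)=0$ on $C$. Hoffman's bound and (3.3) give $a(\tau_1)x_k=O(s_k^2)$. By (3.5), $G_{\tau_1}x_k=O(s_k^{3/2})$. A second use of Hoffman's bound gives

$$\operatorname{dist}(x_k,C_1)=O(s_k^{3/2}),\qquad C_1:=C\cap\ker G_{\tau_1}.$$

Thus $y\in C_1$, and $y$ is admissible if there is no other degenerate point.

Let $\tau_2$ be a second degenerate point. If some $z\in C_1$ has $a(\tau_2)z<0$, then $y+\varepsilon z$ is admissible. Otherwise $a(\tau_2)=0$ on $C_1$, so $a(\tau_2)x_k=O(s_k^{3/2})$. Now (3.5) gives

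$$G_{\tau_2}x_k=O(s_k^{9/8})=o(s_k).$$

Hence $G_{\tau_2}y=0$, and $y$ is admissible. This proves (3.7).

*Case (c).* Let $\tau$ be the degenerate point. In the coordinates (2.3), expand

$$a(t)x=P_\tau x\cdot p+\sum_{l=0}^q(A_lx)w^l+o(|p|+|w|^q)|x|,\qquad A_0=a(\tau).\tag{3.8}$$

Suppose first that there are an even $l$, $0\le l<q$, and $z\in C$ with

$$A_iy=A_iz=0\quad(i<l),\qquad A_ly\le0,\qquad A_lz<0.\tag{3.9}$$

Put $y':=y+\varepsilon z$. If $l=0$, then $\tau\notin Z(y')$. If $l>0$, the sum in (3.8) for $x=y'$ is nonpositive near $w=0$, so $E(\tau;y')\le E^0(\tau;y')$. In both cases (3.7) holds.

Suppose from now on that (3.9) has no solution. We show that $y$ is admissible and that $e(\tau)\ge E(\tau;y)$. Then (3.2) gives $\beta^*\ge Q(y)\ge\beta_K$.

The failure of (3.9) for $l=0$ means that $A_0=0$ on $C$. By Hoffman's bound, $A_0x_k=O(s_k^2)$, so $e_k(\tau)$ is bounded. Let $m$ be the least index below $q$ with $A_my\neq0$, and let $m:=q$ if there is none. Put

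$$\delta_k:=s_k^{1/q},\qquad c_{lk}:=\frac{(A_lx_k)\delta_k^l}{s_k^2},\qquad \pi_k(\theta):=\sum_{l=1}^{q-1}c_{lk}\theta^l,\qquad N_k:=1+\max_{0<l<q}|c_{lk}|.$$

We claim that $c_{lk}\ge-o(N_k)$ for every even $l$ with $0<l<q$.

- If $l<m$, the failure of (3.9) gives $A_l\ge0$ on $C\cap\{A_1=\dots=A_{l-1}=0\}$. Hoffman's bound yields $A_lx_k\ge-M(s_k^2+\sum_{0<i<l}|A_ix_k|)$. Hence $c_{lk}\ge-O(\delta_kN_k)$.
- If $l=m$, then $A_my>0$, since otherwise $z=y$ would solve (3.9). Hence $c_{lk}>0$ for large $k$.
- If $l>m$, then $|c_{lk}|=O(\delta_k^{l-m}|c_{mk}|)$.

This proves the claim. For each fixed $\theta$ it gives

$$\pi_k(\theta)+\pi_k(-\theta)\ge-o(N_k).\tag{3.10}$$

On the other hand, (3.4) with $t_k=(s_kp,\delta_k\theta)$ reads

$$e_k(\tau)\ge\pi_k(\theta)+P_\tau y\cdot p-|p|^2+(A_qy)\theta^q-\theta^{2q}+o(1).\tag{3.11}$$

If $N_k$ were unbounded, a subsequence of $\pi_k/N_k$ would tend to a nonzero polynomial $\pi$. By (3.11) we would have $\pi\le0$, and by (3.10) we would have $\pi(\theta)+\pi(-\theta)\ge0$. This is impossible, so $N_k$ is bounded.

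It follows that $A_lx_k=o(s_k)$ for all $l<q$, that is, $m=q$. Then (3.8) gives

$$E(\tau;y)=\tfrac14\big(|P_\tau y|^2+(A_qy)_+^2\big)<\infty,$$

so $y$ is admissible. Finally, average (3.11) over $\theta$ and $-\theta$. Since $q$ is even, (3.10) gives

$$e(\tau)\ge P_\tau y\cdot p-|p|^2+(A_qy)\theta^q-\theta^{2q}.$$

The maximum of the right side over $(p,\theta)$ is $E(\tau;y)$. ∎

## 4. Sharpness of the sufficient conditions.

Fix $T$, its charts and a slack $u$ as in Assumption 2.1. Let $\mathcal P(u)$ be the class of all regular problems (SIP), in any number of variables, that have slack $u$ at $0$ and satisfy Assumption 2.1. A condition is *sufficient on* $\mathcal P(u)$ if it implies local minimality of $0$ for every problem in this class.

To construct counterexamples at an arbitrary degenerate zero, we need a smooth curve around which $u$ behaves like a power of one variable. The next lemma provides it. Its proof bounds odd Taylor terms of a nonnegative function by even ones, a device familiar from Fefferman and Phong [3].

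**Lemma 4.1** (<u>Curve of contact</u>). Let $\tau=0$ be degenerate but not quartic, and suppose that $u(t)\ge c|t|^N$ near $0$ for some $N$. Then there are an integer $q\ge3$ and smooth coordinates $(p,w)\in\mathbb R^{r-1}\times\mathbb R$ in which

$$(\mathrm L_q)\quad u(0,w)=O(w^{2q}),\qquad\qquad(\mathrm U_q)\quad w^{2q}=O\big(u(p,w)+|p|^4\big).$$

*Proof.* Choose $t_k\to0$ with $u(t_k)=o(|t_k|^4)$ and $t_k/|t_k|\to d$. Then $d\in\ker u''(0)$. With $\mathbb Rd$ as the $w$-axis, $(\mathrm L_2)$ holds and $(\mathrm U_2)$ fails. Since $(\mathrm L_q)$ forces $2q\le N$, it suffices to prove the following step:

*If $(\mathrm L_q)$ holds and $(\mathrm U_q)$ fails, then $(\mathrm L_{q+1})$ holds in other coordinates.*

After multiplication by a cutoff, $u$ is nonnegative on $\mathbb R^r$ and has bounded derivatives. Since $(\mathrm U_q)$ fails, there are $(\eta_k,w_k)\to0$ with $w_k\ne0$ and

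$$u(\eta_k,w_k)+|\eta_k|^4=o(w_k^{2q}).\tag{4.1}$$

Passing to a subsequence and reversing $w$ if necessary, assume $w_k>0$.

For small $w>0$ put $\omega:=w^q$, and expand

$$u(p,w)=u_0+u_1(p)+u_2(p)+u_3(p)+O(|p|^4).$$

Here $u_j$ is homogeneous of degree $j$ in $p$ and smooth in $w$, and $u_0=O(\omega^2)$. Nonnegativity at $\pm p$ gives

$$|u_1(p)+u_3(p)|\le u_0+u_2(p)+M|p|^4.\tag{4.2}$$

Taking $|p|^2=\omega$ and using homogeneity, we find $u_2(p)\ge-M_0\omega|p|^2$ for all $p$. Define a Euclidean norm, depending on $w$, by

$$\|p\|^2:=u_2(p)+(M_0+1)\omega|p|^2\ \ge\ \omega|p|^2.$$

Applying (4.2) to $\sigma p$ and $2\sigma p$, with $\sigma>0$, gives

$$\sigma|u_1(p)|+\sigma^3|u_3(p)|=O(\omega^2+\sigma^2\|p\|^2+\sigma^4|p|^4).$$

The choices $\sigma=\omega/\|p\|$ and $\sigma=\|p\|/|p|^2$ yield, respectively,

$$u_1(p)=O(\omega\|p\|),\qquad u_3(p)=O(\|p\|\,|p|^2).$$

Hence the quadratic function $R(p):=u_0+u_1(p)+\|p\|^2$ satisfies

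$$u(p,w)-R(p)=O\big((\omega+\|p\|+|p|^2)|p|^2\big).\tag{4.3}$$

Let $\xi=\xi(w)$ minimize $R$. Then $R(p)=R(\xi)+\|p-\xi\|^2$. Since $u_1(\xi)=-2\|\xi\|^2$, we have $\|\xi\|=O(\omega)$, and so $|\xi|^2=O(\omega)$.

The function $\xi$ extends smoothly across $w=0$. Indeed, the matrix of $\|\cdot\|^2$ is smooth in $w$, and its determinant is at least $w^{q(r-1)}$ for $w>0$. By Cramer's rule, $\xi$ is a smooth function divided by a power of $w$. Since $\xi\to0$ as $w\downarrow0$, the quotient is smooth and vanishes at $0$.

Now take $w=w_k$ and $\eta=\eta_k$. By (4.1) and (4.3),

$$\|\eta\|^2\le o(\omega^2)+O(\omega\|\eta\|),$$

so $\|\eta\|=O(\omega)$. On the segment from $\eta$ to $\xi$, (4.3) therefore gives $|u-R|\le M_1\omega|p|^2$. In particular $R(\eta)=o(\omega^2)$. At $p=\eta+\varepsilon(\xi-\eta)$ we obtain

$$0\le u(p,w)\le o(\omega^2)-(2\varepsilon-\varepsilon^2-2M_1\varepsilon^2)\|\xi-\eta\|^2.$$

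Fixing a small $\varepsilon>0$ shows that $\|\xi-\eta\|=o(\omega)$. Thus $|\xi|^2=o(\omega)$, and

$$u(\xi(w_k),w_k)\le R(\xi)+o(\omega^2)\le R(\eta)+o(\omega^2)=o(w_k^{2q}).$$

The Taylor coefficients of the smooth function $u(\xi(w),w)$ therefore vanish through order $2q$. The next one vanishes by nonnegativity. So $(\mathrm L_{q+1})$ holds in the coordinates $(p-\xi(w),w)$. ∎

Our counterexamples share one form. The variables are $x=(x_0,x_1,\dots)$. At finitely many active points $\tau_i$ we prescribe functions $\psi_i(t;x)$, smooth in $t$ and linear in $x$, and put

$$f(x):=x_0-\kappa x_1^2,\qquad g(x,t):=-u(t)-x_0+\sum_i\chi_i(t)\psi_i(t;x).\tag{4.4}$$

The smooth cutoffs $\chi_i$ take values in $[0,1]$, equal $1$ near $\tau_i$, and have small disjoint supports. If $\tau_i$ is degenerate, the support of $\chi_i$ contains no other active point. The following facts are immediate.

- A point $x$ is feasible if $x_0\ge0$ and $\psi_i(\cdot\,;x)-u\le x_0$ on the support of each $\chi_i$.
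- If no $\psi_i$ involves $x_0$, the problem is regular, with $z=(1,0,\dots,0)$.
- Every $y\in C$ has $y_0=0$. If $\psi_i(\tau_i;\cdot)=0$, the unit mass at $\tau_i$ is a multiplier, and

$$Q(y)\ge2E_{\tau_i}(\psi_i(\cdot\,;y))-2\kappa y_1^2.\tag{4.5}$$

If $Z$ is infinite, it has a nonisolated point $\tau'$, necessarily of type (N1). Let $\sigma$ be one of the coordinates $w$ there. We shall use at $\tau'$ the function

$$\psi_\infty(t;x):=x_2\sigma^3-x_1\sigma^4.\tag{4.6}$$

It forces $y_2=0$ and $y_1\ge0$ for $y\in C$, and it is at most $x_2^4/x_1^3$ when $x_1>0$.

**Lemma 4.2.** Suppose that $u$ is not exceptional and that some degenerate point $\tau$ is not quartic. Then (K2) is not sufficient on $\mathcal P(u)$.

*Proof.* *Case 1: no estimate $u\ge c|t|^N$ holds near $\tau$.* Choose inductively points $t_k\neq0$ near $\tau$ and numbers $s_k\in(0,1/k)$ as follows. First choose $t_k$ so that

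$$|t_k|<|t_{k-1}|/4,\qquad u(t_k)\le|t_k|^{2k},\qquad \varepsilon_k:=k\sqrt{u(t_k)}\le s_j/j\quad(j<k).$$

Then choose $s_k$ so that $s_k\varepsilon_j\le u$ on the ball $\{|t-t_j|\le|t_j|/2\}$ for every $j\le k$. These balls are disjoint.

Let $\chi$ be a smooth function supported in the unit ball, with $0\le\chi\le\chi(0)=1$. Put

$$h(t):=\sum_k(-1)^k\varepsilon_k\,\chi\big(2(t-t_k)/|t_k|\big).$$

Since $\varepsilon_k\le k|t_k|^k$, the function $h$ is smooth. By construction, $E_\tau(\pm h)=+\infty$ and $s_kh-u\le s_k^2/k$.

Use $\psi=x_1h$ at $\tau$, with $\kappa=1$. Then (K2) holds by (4.5). The points $(s_k^2/k,s_k)$ are feasible and have $f<0$ for $k\ge2$.

In the remaining cases we have coordinates satisfying $(\mathrm L_q)$ and $(\mathrm U_q)$ with $q\ge3$. If $u''(\tau)$ has corank one, we take the coordinates in which $u=|p|^2+w^{2q}$. Otherwise we use Lemma 4.1. Fix $M$ with $2|w|^q\le M(\sqrt u+|p|^2)$ near $\tau$, and put $h:=w^q-M|p|^2$. Then

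$$h\le M\sqrt u-|w|^q.\tag{4.7}$$

By (4.7) and $(\mathrm L_q)$, $0<E_\tau(h)<\infty$.

*Case 2: $q$ is odd.* The function $\tilde h:=-w^q-M|p|^2$ also satisfies $0<E_\tau(\tilde h)<\infty$. Reversing $w$ if necessary, we may assume that

$$b:=E_\tau(h)\le E_\tau(\tilde h)\le E_\tau(-h).$$

For small $\varepsilon>0$,

$$b':=\sup_{\theta\in\mathbb R}\big(\min\{b,\theta^q\}-\varepsilon\theta\big)\le\max\{\varepsilon,\ b-\varepsilon b^{1/q}\}<b.$$

Choose $b'<\kappa'<\kappa<b$, and use $\psi=x_1h-x_2w$ at $\tau$. Let $y\in C$. If $y_2\ne0$, then $Q(y)=+\infty$ by (2.2). If $y_2=0$, then $Q(y)\ge2(b-\kappa)|y|^2$. Hence (K2) holds.

By the definition of $b$, we have $sh-u\le(b+o(1))s^2$ as $s\downarrow0$, uniformly on the support of the cutoff. Writing $w=\theta s^{1/q}$, we also have $sh-u\le\theta^qs^2$. Therefore

$$sh-\varepsilon s^{2-1/q}w-u\le(b'+o(1))s^2.$$

So $(\kappa's^2,s,\varepsilon s^{2-1/q})$ is feasible for small $s>0$, and $f<0$ there.

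*Case 3: $q$ is even.* By (4.7), $sh-u\le M^2s^2/4-sw^q$. Thus $sh-u>0$ implies $|w|^{q-2}\le|w|^{q/2}\le M\sqrt s$. Since also $sh-u\le sw^q$, we obtain

$$sh-Ms^{3/2}w^2-u\le0.\tag{4.8}$$

Put $\psi:=x_1h-x_2w^2$. As $u$ is not exceptional, at least one of the following constructions is available.

1. If $u''(\tau)$ has corank at least two, its kernel contains the $w$-axis and a unit vector $(d,0)$. At $\tau$ use $\psi-x_1|p|^2+\varepsilon x_2\,d\cdot p$.
2. If there is another degenerate point $\tau'$, let $d$ be a unit vector in $\ker u''(\tau')$. Use $\psi$ at $\tau$, and $-x_1|t|^2+\varepsilon x_2\,d\cdot t$ at $\tau'$.
3. If $Z$ is infinite, use $\psi$ at $\tau$, together with (4.6).

Let $y\in C$. If $y_2\ne0$, we are in construction 1 or 2, and $Q(y)=+\infty$ by (2.2). If $y_2=0$, one of the envelope terms in (4.5) is at least $cy_1^2$, with $c$ independent of $\varepsilon$. For $y_1>0$ this follows from $(\mathrm L_q)$. For $y_1<0$, which occurs only in constructions 1 and 2, it follows from the quartic upper bound for $u$ on the line through $d$. Hence (K2) holds with $\kappa:=c/2$.

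Consider $x=(\kappa s^2/2,\,s,\,Ms^{3/2})$. By (4.8), $\psi-u\le0$. The additional terms are at most $\varepsilon^2M^2s^2/4$ in constructions 1 and 2, and at most $M^4s^3$ in construction 3. For a sufficiently small fixed $\varepsilon$, the point $x$ is thus feasible for all small $s>0$, and $f(x)<0$. ∎

**Lemma 4.3.** (a) If $u$ is exceptional, then (K1) is not sufficient on $\mathcal P(u)$.

(b) If there are three quartic points, or if $Z$ is infinite and there is a quartic point, then (K3) is not sufficient on $\mathcal P(u)$.

*Proof.* (a) In the coordinates (2.3), use $\psi=x_1w^3-x_2w^2$. Replace the objective in (4.4) by the $C^2$ function

$$f:=x_0+x_2^2-|x_1|^{2+\alpha},\qquad\alpha:=1/(2q-3).$$

For $y\in C$ we have $Q(y)\ge2y_2^2$. If $y_2=0\ne y_1$, then $Q(y)=+\infty$ because $q\ge4$. So (K1) holds.

We have $sw^3\le s^{1+\alpha}w^2$ for $|w|\le s^\alpha$, and $sw^3\le w^{2q}$ for $|w|\ge s^\alpha$. Thus $(0,s,s^{1+\alpha})$ is feasible, and $f=s^{2+2\alpha}-s^{2+\alpha}<0$ there for $0<s<1$.

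(b) Take $\kappa=1$. At a quartic point with unit kernel vector $d$ we have $\rho\,d\cdot t-u(t)\le M\rho^{4/3}$ for $\rho\ge0$.

Given three quartic points $\tau_1,\tau_2,\tau_3$ with unit kernel vectors $d_i$, write $x_4:=x_0$ and use

$$\psi_i:=x_0-x_{i+1}+x_i\,d_i\cdot t\qquad(i=1,2,3).$$

The problem is regular, with $z=(1,0,1,1)$, and the unit mass at $\tau_3$ is a multiplier. If $y$ is admissible, (2.2) gives successively $y_3=0$, $y_2=0$ and $y_1=0$. Hence (K3) holds. The point defined by $x_1=s$ and $x_{i+1}=Mx_i^{4/3}$ is feasible, and $f=O(s^{64/27})-s^2<0$ there for small $s>0$.

If $Z$ is infinite, use (4.6), together with $x_0-x_2+x_1\,d\cdot t$ at a quartic point. The problem is regular, with $z=(1,0,1)$, and the unit mass at $\tau'$ is a multiplier. Critical directions have $y_0=y_2=0$, so by (2.2) only $y=0$ is admissible. Hence (K3) holds. The point $(M^4s^{7/3},s,Ms^{4/3})$ is feasible, and $f<0$ there for small $s>0$. ∎

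**Theorem 4.1.** (<u>Classification</u>) Let $T$ and $u$ be as in Assumption 2.1.

1. (K1) is sufficient on $\mathcal P(u)$ if and only if every degenerate point is quartic.
2. (K2) is sufficient on $\mathcal P(u)$ if and only if every degenerate point is quartic or $u$ is exceptional.
3. (K3) is sufficient on $\mathcal P(u)$ if and only if (a), (b) or (c) of Theorem 3.2 holds.

Whenever one of these conditions is sufficient on $\mathcal P(u)$, it implies quadratic growth. Whenever (K3) is sufficient on $\mathcal P(u)$, it is equivalent to quadratic growth.

*Proof.* Recall that (K2) implies (K1) and (K3). All the positive assertions therefore follow from Theorems 2.1, 3.1 and 3.2.

If $u$ is not exceptional and has a degenerate point that is not quartic, the problem in Lemma 4.2 satisfies all three conditions. So none of them is sufficient. The only remaining slacks excluded in part 1 are the exceptional ones, and these are covered by Lemma 4.3(a). The remaining slacks excluded in part 3 are covered by Lemma 4.3(b). ∎

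## 5. Concluding remark.

The smallest order of contact at which a single interior point of an interval produces a gap is six. Consider

$$\text{minimize } x_0-\kappa x_1^2\quad\text{subject to}\quad x_1t^3-x_2t-x_0-t^6\le0\quad\forall t\in[-1,1].$$

For $y\in C$, the term $E(0;y)$ is $+\infty$ if $y_2\ne0$, and $y_1^2/4$ otherwise. So (K2) holds for $\kappa<1/4$. However, with $\sigma:=10^{-1/3}$,

$$\theta^6-\theta^3+12\sigma^5\theta+\tfrac1{20}=(\theta^2-\sigma\theta-\sigma^2)^2(\theta^2+2\sigma\theta+5\sigma^2)\ge0.$$

Hence $(s^2/20,\,s,\,12\sigma^5s^{5/3})$ is feasible, and the origin is not a local minimum when $\kappa>1/20$. By Theorem 3.2, no regular smooth problem with slack $t^8$ behaves in this way.

All our counterexamples have at most four variables and constraints that are affine in $x$. Their objectives are quadratic, except in Lemma 4.3(a). There the quadratic objective $x_0+x_2^2$ still satisfies (K1) and fails to have quadratic growth.

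Theorem 4.1 is optimal among hypotheses on the slack alone. An individual problem may of course have no gap although its slack is not on the list. We have not treated degenerate zeros that are nonisolated or lie on the boundary of $T$.
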